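# A short convergence proof for random projections in stochastic split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Hai Yen proved that a mini-batch random projection method in $\mathbb R^n$ converges almost surely to a minimizer of the mean squared violation of a family of split convex constraints. The hypotheses are that a minimizer exists and that the step sizes are square summable but not summable. We prove this theorem from first principles, with one telescoping sum and without any martingale convergence theorem or maximal inequality. The same proof covers consistent problems with sufficiently small step sizes bounded away from zero.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix, and let $C_i\subset\mathbb R^n$ ($i\in\mathcal I$) and $Q_j\subset\mathbb R^m$ ($j\in\mathcal J$) be nonempty closed convex sets. The stochastic split feasibility problem asks for a point $x$ with

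$$x\in\bigcap_{i\in\mathcal I}C_i,\qquad Ax\in\bigcap_{j\in\mathcal J}Q_j. \tag{SSF}$$

The case of finitely many sets goes back to Censor et al. [2]. Yen [15] allowed arbitrary index sets and, building on random projection methods for convex feasibility [8, 9], minimized the mean squared violation of randomly drawn constraints. The main result, [15, Theorem 3.2], is that the iterates converge almost surely to a minimizer if one exists and the step sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The minimizer need not be unique, and (SSF) need not be solvable. Related recent results appear in [5, 7].

The proof in [15] applies the Robbins–Siegmund lemma [13] twice, first to the objective values and then to the squared distance from a minimizer $z$. The shortest earlier argument we know is the stochastic quasi-Fejér argument; see Combettes and Pesquet [4, Proposition 2.3], and [3] for a recent use. Starting from a one-step inequality, it proceeds as follows.

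1. The Robbins–Siegmund lemma gives almost sure convergence of $\|x^k-z\|$ for each fixed minimizer $z$. That lemma rests on Doob's supermartingale convergence theorem.
2. The exceptional null set depends on $z$. A countable dense set of minimizers and an approximation argument remove this dependence.
3. One finds a cluster point that is a minimizer and takes it as $z$.

Other approaches use Ville's maximal inequality under a uniqueness assumption [10], a martingale argument under a regularity assumption [12], or a finitary Robbins–Siegmund theorem [11].

Our proof needs neither step 1 nor step 2. It uses the potential

$$\frac{\|x-z\|^2}{\rho}+\rho$$

and occasionally resets the centre $z$ and the radius $\rho$, each time lowering the potential by at least $\varepsilon$. One telescoping sum shows that there are almost surely finitely many resets. The absence of further resets then confines the iterates to a ball of radius $4\varepsilon$ about a minimizer. The only probabilistic tools are Fubini–Tonelli and the fact that a nonnegative random variable with finite mean is almost surely finite.

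Several ingredients are borrowed. Comparing an iterate with its projection onto the solution set is classical [1], and random comparison points are central to [12]. Bounding a number of oscillations by a fixed gain from each is the principle of Doob's upcrossing inequality [6]. The bound $2s\le s^2/\rho+\rho$ underlies Weiszfeld's method [14] and reweighted least squares. The contribution here is the reset rule that combines them, which we have not seen elsewhere.

Section 2 fixes the setting and proves the elementary estimates. Section 3 contains the algorithm and the convergence proof. No result of [15] is used without proof.

## 2 Problem formulation

The projection $P_C$ onto a nonempty closed convex set $C$ is continuous and satisfies

$$\langle x-P_C(x),\,P_C(x)-c\rangle\ge0\qquad\text{for all }c\in C. \tag{1}$$

Fix $\beta>0$ and probability distributions $\mathcal P$ on $\mathcal I$ and $\mathcal Q$ on $\mathcal J$. Put $L=1+\beta\|A\|^2$, where $\|A\|$ is the operator norm, and define

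$$\begin{aligned}
F(x,\omega,\theta)&=\tfrac12\|x-P_{C_\omega}(x)\|^2+\tfrac\beta2\|Ax-P_{Q_\theta}(Ax)\|^2,\\
G(x,\omega,\theta)&=x-P_{C_\omega}(x)+\beta A^T\big(Ax-P_{Q_\theta}(Ax)\big).
\end{aligned}$$

The vector $G$ is the gradient $\nabla_xF$ used in [15], but we need only its formula. The optimization problem associated with (SSF) is

$$\min_{x\in\mathbb R^n}\ \mathcal F(x)=\mathbf E[F(x,\omega,\theta)],\qquad \omega\sim\mathcal P,\ \theta\sim\mathcal Q. \tag{SOP}$$

We keep two conventions that are implicit in [15]: the projections are jointly measurable in the point and the index, and $\mathcal F$ is not identically $+\infty$. Write $S$ and $S_1$ for the solution sets of (SSF) and (SOP), and set

$$\mathcal F^*=\inf\mathcal F,\qquad \Delta(x)=\mathcal F(x)-\mathcal F^*\ge0.$$

The following facts are standard. Part (ii) appears in the proof of [15, Lemma 2.5].

**Lemma 2.1.** *For all $x,z\in\mathbb R^n$ and all $\omega,\theta$:*

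*(i) $\langle G(x,\omega,\theta),x-z\rangle\ge F(x,\omega,\theta)-F(z,\omega,\theta)$.*

*(ii) $\|G(x,\omega,\theta)\|^2\le2LF(x,\omega,\theta)$.*

*Moreover, $\mathcal F$ is finite, convex and continuous, so $S_1$ is closed and convex.*

*Proof.* (i) Let $u=x-P_C(x)$ and $v=z-P_C(z)$. By (1),

$$\langle u,x-z\rangle\ge\langle u,u-v\rangle\ge\tfrac12\|u\|^2-\tfrac12\|v\|^2.$$

Take this inequality for $(C_\omega,x,z)$ and add $\beta$ times the same inequality for $(Q_\theta,Ax,Az)$.

(ii) Let $u=x-P_{C_\omega}(x)$ and $w=Ax-P_{Q_\theta}(Ax)$. By Cauchy–Schwarz,

$$\|u+\beta A^Tw\|^2\le\big(\|u\|+\beta\|A\|\|w\|\big)^2\le L\big(\|u\|^2+\beta\|w\|^2\big).$$

Finally, (i) gives $F(\cdot,\omega,\theta)$ a subgradient at every point, so this function is convex, and so is $\mathcal F$. Distance functions are $1$-Lipschitz, whence $\mathcal F(x)\le2\mathcal F(z)+L\|x-z\|^2$. Thus $\mathcal F$ is finite everywhere, and a finite convex function on $\mathbb R^n$ is continuous. □

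## 3 Algorithm and its convergence analysis

**Algorithm** (Yen [15]). Choose a batch size $N\ge1$, step sizes $\alpha_k>0$ and a point $x^0\in\mathbb R^n$. At step $k\ge1$, sample $\omega_k^1,\dots,\omega_k^N\sim\mathcal P$ and $\theta_k^1,\dots,\theta_k^N\sim\mathcal Q$, independently of each other and of the past. Set

$$x^k=x^{k-1}-\alpha_kg_k(x^{k-1}),\qquad\text{where}\quad g_k(x)=\frac1N\sum_{i=1}^NG(x,\omega_k^i,\theta_k^i).$$

We begin with the usual one-step inequality, which corresponds to [15, (13)].

**Proposition 3.1.** *Let $a_k=2\alpha_k(1-L\alpha_k)$ and $b_k=2L\mathcal F^*\alpha_k^2$. For every fixed $x\in\mathbb R^n$ and $z\in S_1$,*

$$\mathbf E\|x-\alpha_kg_k(x)-z\|^2+a_k\Delta(x)\le\|x-z\|^2+b_k. \tag{2}$$

*Proof.* Lemma 2.1 and the convexity of $\|\cdot\|^2$ give

$$\mathbf E\langle g_k(x),x-z\rangle\ge\Delta(x),\qquad \mathbf E\|g_k(x)\|^2\le2L\big(\Delta(x)+\mathcal F^*\big).$$

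Expand the square in (2) and insert these bounds. □

Case (a) of the next theorem is [15, Theorem 3.2].

**Theorem 3.2.** *Suppose that $S_1\ne\emptyset$, that $\sum_k\alpha_k=\infty$, and that either*

*(a) $\sum_k\alpha_k^2<\infty$, or*

*(b) $\mathcal F^*=0$ and $\sup_k\alpha_k<1/L$.*

*Then $x^k$ converges almost surely to an $S_1$-valued random vector.*

*Proof.* In both cases $\sum a_k=\infty$, $\sum b_k<\infty$, and $a_k\ge0$ for all $k$ beyond some $K$. The batches after time $K$ are independent of $x^K$. Conditioning on $x^K$ and shifting the index, we may therefore assume that $x^0$ is deterministic and that $a_k\ge0$ for all $k$.

*The potential.* Fix $\varepsilon>0$ and write $d_k=\operatorname{dist}(x^k,S_1)$. We define centres $z_k\in S_1$ and radii $\rho_k\ge\varepsilon$ recursively, and put

$$V_k(x)=\frac{\|x-z_k\|^2}{\rho_k}+\rho_k.$$

A *reset* at time $k$ is the choice $z_k=P_{S_1}(x^k)$, $\rho_k=d_k+\varepsilon$. It gives

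$$V_k(x^k)=\frac{d_k^2}{d_k+\varepsilon}+d_k+\varepsilon\le2d_k+\varepsilon.$$

Reset at time $0$. At time $k\ge1$, reset if $V_{k-1}(x^k)>2d_k+2\varepsilon$, and otherwise keep the previous centre and radius. Let $R_k$ be $1$ if a reset occurs at time $k$, and $0$ otherwise. By construction, for all $k\ge1$,

$$V_k(x^k)\le2d_k+2\varepsilon, \tag{3}$$

$$V_k(x^k)+\varepsilon R_k\le V_{k-1}(x^k). \tag{4}$$

*The telescoping sum.* The triple $(x^{k-1},z_{k-1},\rho_{k-1})$ is a measurable function of the first $k-1$ batches, so it is independent of batch $k$. Holding it fixed, apply (2) with $x=x^{k-1}$ and $z=z_{k-1}$, divide by $\rho_{k-1}\ge\varepsilon$, and add $\rho_{k-1}$. Averaging over the triple and using (4), we get

$$\mathbf E\left[V_k(x^k)+\varepsilon R_k+\frac{a_k\Delta(x^{k-1})}{\rho_{k-1}}\right]\le\mathbf E\big[V_{k-1}(x^{k-1})\big]+\frac{b_k}{\varepsilon}.$$

All terms are nonnegative, and by induction they have finite means. Summing over $k$ gives

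$$\mathbf E\sum_{k\ge1}\left(\varepsilon R_k+\frac{a_k\Delta(x^{k-1})}{\rho_{k-1}}\right)\le2d_0+\varepsilon+\frac1\varepsilon\sum_{k\ge1}b_k<\infty. \tag{5}$$

Hence the series on the left is almost surely finite.

*A single trajectory.* Fix an outcome for which that series is finite. There are finitely many resets, so $(z_k,\rho_k)$ eventually equals a fixed pair $(z,\rho)$. Then $\sum a_k\Delta(x^{k-1})<\infty$, and $\sum a_k=\infty$ forces $\liminf\Delta(x^k)=0$.

Put $s_k=\|x^k-z\|$. Since $d_k\le s_k$, inequality (3) gives $s_k^2/\rho+\rho\le2s_k+2\varepsilon$ for all large $k$, that is,

$$(s_k-\rho)^2\le2\varepsilon\rho. \tag{6}$$

So $(x^k)$ is bounded. A subsequence along which $\Delta(x^k)\to0$ therefore has a cluster point, which lies in $S_1$ by continuity. Thus $\liminf d_k=0$. But (3) also gives $\rho\le2d_k+2\varepsilon$ for all large $k$, so $\rho\le2\varepsilon$. Now (6) yields

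$$\|x^k-z\|\le\rho+\sqrt{2\varepsilon\rho}\le4\varepsilon\qquad\text{for all large }k.$$

Apply this with $\varepsilon=1/j$ for $j=1,2,\dots$; the iterates themselves do not depend on $\varepsilon$. Almost surely, for every $j$, a tail of $(x^k)$ lies in a ball of radius $4/j$ centred in $S_1$. The sequence is therefore Cauchy, and its limit belongs to the closed set $S_1$. □

We turn to consistent problems with step sizes bounded away from zero.

**Theorem 3.3.** *Suppose that $S\ne\emptyset$ and that $0<\underline\alpha\le\alpha_k\le\overline\alpha<1/L$ for all $k$. Then $x^k$ converges almost surely to an $S_1$-valued random vector. The limit lies almost surely in $S$ for every starting point if and only if $S=S_1$.*

*Proof.* The function $\mathcal F$ vanishes on $S$, so $\mathcal F^*=0$ and $S\subset S_1$. Theorem 3.2(b) gives the convergence, and also the sufficiency of $S=S_1$.

Conversely, suppose that $x^0\in S_1\setminus S$. Then $F(x^0,\omega,\theta)=0$ almost surely, so $G(x^0,\omega,\theta)=0$ almost surely by Lemma 2.1(ii). Hence, almost surely, $x^k=x^0\notin S$ for all $k$. □

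**Remark 3.4.** Theorem 3.3 of [15] asserts a limit in $S$ without listing the hypothesis $S=S_1$. That hypothesis cannot be dropped. For example, take $n=m=1$, $A=1$, $C_1=Q_1=\mathbb R$ and $C_2=\{0\}$, with $\mathcal P$ concentrated on the index $1$. Then $S=\{0\}$ and $S_1=\mathbb R$, and the algorithm never moves.

For $S\neq\emptyset$, the equality $S=S_1$ does hold under either condition of [15, Lemma 2.2]: every index has positive probability, or $\operatorname{dist}(\cdot,S)^2\le\kappa\mathcal F$ for some finite $\kappa$. Indeed, in both cases $\mathcal F(x)=0$ forces $x\in S$.

## 4 Conclusion

Yen's main convergence theorem follows, under its original hypotheses, from the one-step inequality (2) and the single summation (5). The reset rule supplies both the boundedness of the iterates and their Cauchy property. It replaces the descent lemma, the Robbins–Siegmund lemma with its underlying martingale theory, and the argument with a dense set of minimizers. The proof uses finite dimension to extract a cluster point, so we make no claim about the Hilbert space setting of [4].
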